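# BFGS CAN BE ALMOST SURELY SUBLINEAR ON A CONVEX SEMI-ALGEBRAIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Overton conjectured that randomly initialized BFGS, with their inexact line search, almost surely converges R-linearly on locally Lipschitz semi-algebraic functions. We show that the probability of R-linear convergence can be zero, even when the function is convex and the method converges to its minimizer. Consider $f(u,v)=\max\{u^4-v,\ v^5\}$, in exact arithmetic, with Armijo and Wolfe parameters $0<c_1<c_2<1$ and $c_2>2/5$. For almost every choice of starting point and initial matrix, the method runs forever and converges to the minimizer. However, after $k$ iterations the function value is at least a constant times $k^{-5/4}$, and the distance to the minimizer is at least a constant times $k^{-1/16}$. Larger odd powers of $v$ cover the remaining values of $c_2$. Two further bounds hold on open sets of initial data, for every choice of Armijo–Wolfe steps. On a maximum of two convex quadratics the error is at least a constant times $k^{-2}$. On a nondegenerate penalty function with large parameter $w$, the rate is no better than $1-O(1/w)$.

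**Key words.** BFGS, quasi-Newton, nonsmooth, convex, line search, sublinear convergence

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

The convergence theory of the BFGS method, beginning with Powell [Pow76], is mostly a theory of smooth functions. Lewis and Overton [LO08, LO13] documented that the method also works on nonsmooth functions, and that across very different examples the error decays linearly. Their Conjecture 7.1 in [LO08] concerns a locally Lipschitz semi-algebraic function, a random starting point and a random initial matrix. It asserts that three things happen with probability one: the method generates an infinite sequence, its cluster points are Clarke stationary, and the function values converge R-linearly with respect to the number of line search trials.

Most subsequent work addresses stationarity. Xie and Wächter [XW17] treated a piecewise linear function with two pieces, and Guo and Lewis [GL18] the Euclidean norm. Xie [Xie26] recently proved convergence on all norms and on several other convex classes. The same paper constructs convex functions on which particular runs converge to nonstationary points, and reports a nonconvex counterexample to the stationarity assertion due to Lai.

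The closest work on the rate is by Chen [Che26], who constructs semi-algebraic functions on $\mathbf R^4$ for which BFGS has a convergence factor arbitrarily close to one on an open set of starting points. Each of those runs is still linearly convergent. These results leave open the possibility that slow convergence is exceptional, or that BFGS is linear whenever it converges to the minimizer of a convex semi-algebraic function.

We show that neither is true. Fix line search parameters $0<c_1<c_2<1$ and an odd integer $q\ge5$ with $q>2/c_2$. The function

$$f(u,v)=\max\{u^4-v,\ v^q\}$$

is convex, has bounded level sets, and attains its minimum value zero only at the origin. Our main result, Theorem 6.3, says that with probability one BFGS with the line search of [LO08] runs forever, converges to the origin, and satisfies

$$\liminf_{k\to\infty}\ k^{q/(q-1)}f(x_k)>0 .$$

Thus the first two assertions of the conjecture hold almost surely for this function, while the third almost surely fails. The exponent $q=5$ serves for both of the usual choices $c_2=0.5$ and $c_2=0.9$. The bound counts iterations, so the slowness is not due to the cost of the line search.

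Section 2 defines the method. Section 3 introduces a family of convex functions of two variables and proves the central estimate. Section 4 proves convergence to the minimizer throughout this family. Section 5 gives lower bounds on the error for an open set of initial data and arbitrary Armijo–Wolfe steps. One of them is a convex counterpart of the rate $1-1/(2w)$ observed in [LO08, Section 5.7] for a nonsmooth Rosenbrock function. Section 6 treats random initialization, and Section 7 states what remains open.

The reason for the slow convergence is as follows. Near the minimizer, one smooth piece of $f$ is a steep curved wall and the other is a nearly level floor. The Armijo condition keeps any step that leaves the wall short, so the update records a large curvature normal to the wall. The next search direction is then nearly tangent to the wall, or points back into it, *whatever the matrix was before the wall was reached*. Because the wall is curved, the method meets it again almost at once. The iterates therefore creep along the wall, although $f$ decreases along the entire segment joining each of them to the minimizer.

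## 2. The Method.

We work in $\mathbf R^2$ and in exact arithmetic. Suppose $f$ has gradient $g\neq0$ at $x$, and $B=H^{-1}$ is symmetric positive definite. For a step size $t>0$, set

$$s=-tHg,\qquad x_+=x+s,\qquad y=\nabla f(x_+)-g,$$

$$\gamma=g^THg,\qquad \delta=-g^Ts=t\gamma,\qquad \omega=y^Ts .$$

Given $0<c_1<c_2<1$, the Armijo and weak Wolfe conditions are

$$f(x_+)\le f(x)-c_1\delta\qquad\text{and}\qquad \omega\ge(1-c_2)\delta. \tag{2.1}$$

The matrix $B-gg^T/\gamma$ is positive semidefinite of rank one and annihilates $s$. The BFGS update can therefore be written as

$$B_+=B-\frac{gg^T}{\gamma}+\frac{yy^T}{\omega}=rr^T+\frac{yy^T}{\omega},\qquad r\ne0,\quad r^Ts=0. \tag{2.2}$$

A *BFGS sequence* is an infinite sequence $(x_k,B_k)$ obeying these rules, with $f$ differentiable at each $x_k$. The step sizes are arbitrary, subject to (2.1). Invertible linear changes of variable, and positive scalings of $f$, carry BFGS sequences to BFGS sequences.

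Only Section 6 uses a particular line search, namely [LO08, Algorithm 2.6], which we call the *bisection line search*. It tests the strict forms of (2.1), starting from $t=1$. A trial that fails the Armijo test becomes an upper bound, and a trial that fails only the Wolfe test becomes a lower bound. The step is doubled until an upper bound exists, and after that the bracket is bisected. The search terminates for semi-algebraic functions that are continuous and bounded below [LO08, Theorem 2.7]. By construction, the accepted step satisfies

$$t\le1,\quad\text{or}\quad t\le 2t'\ \text{ for a trial } t' \text{ that failed the Wolfe test.} \tag{2.3}$$

As in the conjecture, the method stops if $f$ is not differentiable at a trial point.

The following fact is due to Xie [Xie26, Theorem 2]. We include a short version of the argument.

LEMMA 2.4. *If $f$ is bounded below and a BFGS sequence has bounded gradients, then $N_k=\sum_{j<k}1/\gamma_j$ satisfies $N_k/k\to\infty$.*

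**Proof** Fix $\mu>0$. We have $\det H_+/\det H=s^TBs/\omega=\delta^2/(\gamma\omega)$ and $B_+\preceq B+yy^T/\omega$. Hence

$$\frac{\det(I+H_+/\mu)}{\det(I+H/\mu)}=\frac{\delta^2}{\gamma\omega}\cdot\frac{\det(I+\mu B_+)}{\det(I+\mu B)}\le\frac{\delta^2}{\gamma\omega}\Big(1+\frac{\mu\|y\|^2}{\omega}\Big)\le\frac{\delta+\mu\|y\|^2}{(1-c_2)^2\gamma}.$$

The Armijo condition gives $\delta_k\to0$, so eventually $\delta_k\le\mu$. Multiply the inequalities and use $\det(I+H_k/\mu)\ge1$. The geometric mean of $1/\gamma_0,\dots,1/\gamma_{k-1}$ then has lower limit at least $(1-c_2)^2/(\mu(1+\sup_j\|y_j\|^2))$. Since $\mu$ is arbitrary, the geometric mean tends to infinity, and hence so does the arithmetic mean. $\square$

## 3. Analysis for a Curved Wall.

Write $x=(u,v)$, with coordinate vectors $e_u,e_v$. For $p>1$, $q\ge1$ and $w>0$, consider

$$f=\max\{a,b\},\qquad a(x)=|u|^p-v,\qquad b(x)=\psi(v)=\frac{\max\{v,0\}^q}{w}. \tag{3.1}$$

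This function is convex, has bounded level sets, and is positive except at the origin. We call $\{a>b\}$ the *wall*, $\{b>a\}$ the *floor*, and $\{a=b\}$ the *kink*. The kink is exactly the set where $f$ is not differentiable.

The kink consists of the origin and two curved analytic arcs, so it meets every line in a countable set. The steps satisfying (2.1) have positive measure [LO08, Theorem 2.5]. Thus BFGS sequences exist from every point off the kink, with every initial matrix.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $p,c_1,c_2$. We write $X\asymp Y$ if also $Y\lesssim X$. The symbol $\epsilon_0$ denotes a sufficiently small positive constant depending on the same three parameters.

The substitution $u=\pm\kappa\tilde u$, $v=\kappa^p\tilde v$, $f=\kappa^p\tilde f$ preserves the form (3.1), changing only $w$. It divides each $\delta$ by $\kappa^p$ and leaves the slope $\psi'(v)$ unchanged. We may therefore *normalize* any chosen iterate with $u\ne0$ to have $u=1$.

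### 3.1. Steps on the floor.

On the floor we have $v>0$ and $g=\psi'(v)e_v$. A step from the floor therefore satisfies

$$e_u^TBs=0,\qquad s_v<0. \tag{3.2}$$

If it also ends on the floor, the update changes only the entry $B_{vv}$. Consecutive steps from the floor thus follow a single line. By the Wolfe condition, each step from floor to floor multiplies $\psi'(v)$ by at most $c_2$.

### 3.2. Steps on the wall.

At a wall iterate the gradient is $n=(\sigma,-1)$, where $\sigma$ is the derivative of $|u|^p$. Define

$$\tau=(1,\sigma),\qquad T=\tau^TB\tau=(r^T\tau)^2,\qquad L=e_v^TB\tau=r_v\,(r^T\tau).$$

The expressions in $r$ hold because $n^T\tau=0$. Since $\delta=-n^Ts$ and $Bs$ is parallel to $n$, we have

$$s=s_u\tau+\delta e_v,\qquad Ts_u+L\delta=0. \tag{3.3}$$

Wherever the step ends, the Armijo condition and the inequality $a\le f$ give

$$|u+s_u|^p-|u|^p-\sigma s_u\le(1-c_1)\delta. \tag{3.4}$$

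For $u\in[\frac12,2]$, the left side is at least a constant times $\min\{|s_u|,s_u^2\}$.

If the step ends on the wall, then $y=hs_ue_u$ for some $h>0$, and $yy^T/\omega=he_ue_u^T$. Put $\lambda=1-\omega/\delta=1-hs_u^2/\delta$. From $\tau_+=\tau+hs_ue_v$ and $r^Ts=0$ we get $r^T\tau_+=\lambda\,r^T\tau$. Hence

$$T_+=\lambda^2T+h,\qquad L_+=\lambda L. \tag{3.5}$$

LEMMA 3.6 (travel along the wall). *Let $z_1,\dots,z_{m+1}$ be consecutive iterates, the first $m$ of them on the wall, normalized so that $u(z_1)=1$. Suppose the $m$ steps satisfy $\sum_j\delta_j\le\epsilon^2$, where $\epsilon\le\epsilon_0$. Then $\|z_j-z_1\|\lesssim\epsilon$ for all $j\le m+1$. If $m\ge2$, then the values of $T$ and $L$ at $z_m$ satisfy*

$$T_m\lesssim\epsilon|L_m|+1 .$$

**Proof** The constants below do not depend on $m$. By induction on $m$ we may therefore assume $u(z_j)\in[\frac12,2]$ for $j\le m$. By (3.4), each step has $|s_u|\lesssim\sqrt\delta\le\epsilon$.

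Consider one of the first $m-1$ steps. Along it, the second derivative of $|u|^p$ is $\asymp1$ and varies by a factor $1+O(\epsilon)$. Thus $h\asymp1$, and (2.1) and (3.4) give

$$1-c_2\le\omega/\delta\le2(1-c_1)(1+O(\epsilon))\le2-c_1 .$$

It follows that $|\lambda|\le\rho:=\max\{c_2,1-c_1\}<1$ and $s_u^2\asymp\delta$. By (3.3), $L\ne0$ and

$$|s_u|\asymp\delta/|s_u|=T/|L|.$$

Suppose $m\ge2$. Iterating (3.5) gives

$$T_j=(L_j/L_1)^2\,T_1+\tilde h_j,\qquad \tilde h_1=0,\qquad \tilde h_j\asymp1\quad(2\le j\le m).$$

Since $T_1/|L_1|\lesssim\epsilon$ and $|L_m|\le|L_1|$, the bound on $T_m$ follows. For $2\le j\le m-1$ we have $T_{m-1}\ge\tilde h_{m-1}\asymp1$, so

$$\frac{T_j}{|L_j|}\lesssim\rho^{j-1}\frac{T_1}{|L_1|}+\rho^{m-1-j}\frac{T_{m-1}}{|L_{m-1}|}\lesssim(\rho^{j-1}+\rho^{m-1-j})\,\epsilon .$$

Summing, and adding the first and last steps, shows $\sum|s_u|\lesssim\epsilon$ for every $m\ge1$. Since $s_v=\sigma s_u+\delta$, also $\sum|s_v|\lesssim\epsilon$. $\square$

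### 3.3. Leaving the wall.

A *visit* is a block of consecutive iterates $x^-,z_1,\dots,z_m,x^+$ with $m\ge1$, in which $x^\pm=(u^\pm,v^\pm)$ lie on the floor and the $z_j$ lie on the wall. Its steps are numbered $0,\dots,m$. We associate with it the quantities

$$G=\psi'(v^-),\qquad U=|u(z_1)|^p,\qquad \Delta=\delta_0+\dots+\delta_m,\qquad \epsilon=\sqrt{\Delta/U},$$

with $\epsilon=\infty$ if $U=0$. The visit is *shallow* if $\epsilon\le\epsilon_0$. Since $a(z_1)>0$ and $\psi$ is convex,

$$U>v(z_1),\qquad c_1\Delta\le\psi(v^-)-\psi(v^+)\le G\,(v^--v^+)\le Gv^-. \tag{3.7}$$

The next lemma is the central estimate. It assumes nothing about the matrix at $x^-$.

LEMMA 3.8 (leaving the wall). *Consider a shallow visit, normalized so that $u(z_1)=1$. Let $x$ be any iterate from $x^+$ up to and including the next wall iterate, if there is one. Then $\ell=|u(x)-u(z_m)|$ and $\eta=v^+-v(x)\ge0$ satisfy*

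$$\min\{\ell,\ell^2\}\lesssim\epsilon^2+(G+\epsilon)\eta\qquad\text{and}\qquad\eta\lesssim\epsilon+\ell .$$

**Proof** Let $n=(\sigma,-1)$ be the gradient at $z_m$. By Lemma 3.6, $\sigma\asymp1$. Let $d$ be the search direction at $x^+$, scaled so that $d_v=-1$, and put $V=-n^Td$. We claim the one-sided bound

$$V\lesssim G+\epsilon. \tag{3.9}$$

Write the vector $r$ of (2.2) at $z_m$ as $r=\alpha n+\beta e_v$. Then

$$T_m=\sigma^2\beta^2>0,\qquad L_m=\sigma\beta(\beta-\alpha).$$

Put $G^+=\psi'(v^+)\le G$. Since $r^Ts=0$, the last step of the visit has

$$s_v=(\alpha/\beta)\delta_m,\qquad y=G^+e_v-n,\qquad \omega_m=\delta_m+G^+s_v .$$

By (2.2) and (3.2), $e_u^T(rr^T+yy^T/\omega_m)d=0$. Solving this equation gives

$$V=\frac{G^+-\alpha\beta\,\omega_m}{1+\alpha^2\omega_m}.$$

If $\alpha\beta\ge0$, then $V\le G$. So assume $\alpha\beta<0$. Then $\omega_m\le\delta_m\le\epsilon^2$, and

$$V\le G+\min\big\{\,|\beta/\alpha|,\ \ |\beta|\epsilon,\ \ |\alpha\beta|\delta_m\,\big\}. \tag{3.10}$$

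Suppose first that $m\ge2$. Lemma 3.6 gives $\beta^2\lesssim\epsilon\beta^2+\epsilon|\alpha\beta|+1$, and the first term on the right can be absorbed. Hence $|\beta|\lesssim1$ or $|\beta/\alpha|\lesssim\epsilon$. In either case (3.10) implies (3.9).

Now suppose $m=1$. Write the vector $r$ at $x^-$ as $\alpha_0n+\beta_0e_v$. Step $0$ has $y=n-Ge_v$, and the term subtracted in (2.2) at $z_1$ is a multiple of $nn^T$. Comparing coefficients in the basis $n,e_v$ gives

$$\alpha\beta=\alpha_0\beta_0-\frac G{\omega_0},\qquad \beta^2=\beta_0^2+\frac{G^2}{\omega_0}.$$

If $\alpha_0\beta_0<0$, then step $0$ satisfies $0<\omega_0=(|\beta_0/\alpha_0|-G)s_v$ with $s_v<0$. Hence $\beta_0^2<G|\alpha_0\beta_0|$. It follows that $\beta^2<G|\alpha\beta|$, that is, $|\beta/\alpha|<G$.

If $\alpha_0\beta_0\ge0$, then $|\alpha\beta|\le G/\omega_0\lesssim G/\delta_0$. By (3.7),

$$c_1\delta_m\le G(v^--v^+)=\delta_0+G|\alpha/\beta|\,\delta_m .$$

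Thus either $|\beta/\alpha|\le2G/c_1$, or $\delta_m\le2\delta_0/c_1$ and so $|\alpha\beta|\delta_m\lesssim G$. In all cases (3.10) implies (3.9).

By Section 3.1, $x=x^++\eta d$. Since $a(x)\le f(x)\le a(z_m)$, we obtain

$$\min\{\ell,\ell^2\}\lesssim a(x)-a(z_m)-n^T(x-z_m)\le-n^T(x-z_m)=\delta_m+V\eta .$$

This proves the first assertion. It also shows $n^T(x-z_m)\le0$, whence $v(z_m)-v(x)\le\sigma\ell$. Lemma 3.6 gives $|v^+-v(z_m)|\lesssim\epsilon$, and the second assertion follows. $\square$

## 4. Convergence to the Minimizer.

The last part of the next proof tests $B_k$ against a vector orthogonal to the gradient jump, a device also used in [Xie26].

THEOREM 4.1 (convergence). *Every BFGS sequence for the function (3.1) has infinitely many floor iterates and converges to the origin.*

**Proof** Each step from wall to wall decreases the positive entry $B_{vv}$ by $1/\gamma$. By Lemma 2.4, the sequence cannot remain on the wall forever.

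Suppose $f(x_k)\downarrow\bar f>0$. At the floor iterates, $v$ tends to the number $\bar v>0$ satisfying $\psi(\bar v)=\bar f$. By Section 3.1, only finitely many steps go from floor to floor. Eventually, therefore, each visit ends where the next one begins.

The Armijo condition gives $\Delta\to0$ along these visits. Step $0$ of a visit reduces $v$ by $\delta_0/G\to0$, so $v(z_1)\to\bar v$ and $U\to\bar f+\bar v>0$. Hence $\epsilon\to0$, and the points $z_1$ approach a set of two points $(\pm\bar u,\bar v)$, with $\bar u>0$. By Lemmas 3.6 and 3.8, all iterates from one such $z_1$ to the next lie within $o(1)$ of each other. So the whole sequence converges to one of the two points, say $\bar x$.

The vectors $\nabla a(\bar x)$ and $\nabla b(\bar x)$ are linearly independent. Let $\bar y$ be their difference, and choose $\zeta$ having inner product $1$ with each. Let $W_k$ be the sum of $1/\omega_j$ over those steps $j<k$ that pass between wall and floor. Then $W_k\to\infty$, and the other steps contribute bounded terms $yy^T/\omega$. Hence

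$$B_k=W_k\,\bar y\bar y^T+o(W_k)+O(k)-\sum_{j<k}\frac{g_jg_j^T}{\gamma_j}.$$

The inequality $\zeta^TB_k\zeta>0$ gives $(1+o(1))N_k\le o(W_k)+O(k)$. Since $k=o(N_k)$ by Lemma 2.4, both $N_k$ and $k$ are $o(W_k)$. Therefore $B_k/W_k\to\bar y\bar y^T$.

Because $\bar y_u\ne0$, equation (3.2) now shows that steps from the floor satisfy $\bar y^Ts=o(\|s\|)$. For these steps $\omega=o(\|s\|)$. On the other hand, $\delta/\|s\|$ stays bounded away from zero, since $\bar y$ and $\nabla b(\bar x)$ are independent. This contradicts the Wolfe condition. $\square$

## 5. The Rate of Convergence.

One shallow visit, at a place where the floor is nearly level, limits the speed of the entire remaining run.

PROPOSITION 5.1 (trapping). *There are constants $G_0,C>0$, depending only on $p,c_1,c_2$, with the following property. Suppose a BFGS sequence for (3.1) contains a shallow visit with $G\le G_0$. If $q>1$, then*

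$$\liminf_{k\to\infty}\,k^{q/(q-1)}f(x_k)>0\qquad\text{and}\qquad\liminf_{k\to\infty}\,k^{1/(p(q-1))}\|x_k\|>0. \tag{5.2}$$

*If $q=1$, then*

$$\liminf_{k\to\infty}\,f(x_k)^{1/k}\ge1-\frac Cw. \tag{5.3}$$

**Proof** Take $G_0\le\epsilon_0$, and normalize the visit so that $u(z_1)=1$. For small $\epsilon_0$, the two inequalities in Lemma 3.8 combine to give $\ell,\eta\lesssim G+\epsilon$.

Since $x^+$ is on the floor, $(1+G)v^+\ge v^++\psi(v^+)>|u^+|^p$. Also $v(z_1)<1$. Together with Lemma 3.6, these facts show that

$$\|x-(1,1)\|\lesssim G+\epsilon \tag{5.4}$$

for every iterate $x$ from $z_1$ through the first wall iterate of the next visit. That visit exists: by Section 3.1 the sequence cannot stay on the floor with $v\ge\frac12$, and by Theorem 4.1 it cannot stay on the wall.

Mark the quantities of the next visit with primes. We have $G'\le G$ and $U'=1+O(G+\epsilon)$. By (3.7) and (5.4), $\epsilon'^2\lesssim G$. So this visit is shallow too, provided $G_0$ is small enough. Applying Lemma 3.6 to it, and using (3.7) and (5.4) again, gives the sharper bound

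$$\epsilon'^2\lesssim G\,(G+\epsilon+\epsilon').$$

Hence $\epsilon'\lesssim G+\sqrt{G\epsilon}$, and so $\epsilon'\le\frac12\epsilon+C'G$ for a constant $C'$.

By induction there are infinitely many subsequent visits, all shallow. Number them $i=0,1,\dots$, starting with the given one, and return to the original variables. After increasing $C'$, we have

$$\epsilon_{i+1}\le\tfrac12\epsilon_i+C'G_i,\qquad \Big|\frac{U_{i+1}}{U_i}-1\Big|\le C'(G_i+\epsilon_i). \tag{5.5}$$

By (5.4), each iterate $x_k$ between the first wall iterates of visits $i$ and $i+1$ satisfies

$$k\ge i,\qquad f(x_k)\ge\psi(U_i/2),\qquad \|x_k\|\ge\tfrac12U_i^{1/p}. \tag{5.6}$$

If $q=1$, then $G_i=1/w$. Thus $\limsup_i\epsilon_i\le2C'/w$, and (5.3) follows from (5.5) and (5.6).

If $q>1$, then Theorem 4.1 gives $G_i\to0$. Hence $\epsilon_i\to0$ and $U_{i+1}/U_i\to1$. By (5.4), $G_i/\psi'(U_i)\to1$, so $G_{i+1}/G_i\to1$. The first inequality in (5.5) now shows that $\epsilon_i/G_i$ is bounded. The second then gives

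$$U_{i+1}\ge U_i\big(1-O(U_i^{q-1})\big),\qquad\text{so}\qquad U_{i+1}^{1-q}\le U_i^{1-q}+O(1).$$

Therefore $\liminf_i i^{1/(q-1)}U_i>0$, and (5.2) follows from (5.6). $\square$

Decrease $G_0$ if necessary so that $G_0\le\min\{\frac12,\frac12c_1\epsilon_0^2\}$.

THEOREM 5.7 (arbitrary line searches). *Consider the function (3.1), with $q>1$, or with $q=1$ and $w>1/G_0$. There is a nonempty open set of pairs $(x_0,H_0)$ from which every BFGS sequence satisfies (5.2) if $q>1$, and (5.3) if $q=1$. This set contains pairs with $H_0=I$ and $x_0$ arbitrarily close to the minimizer.*

**Proof** Take the pairs for which $x_0=(u_0,v_0)$ is on the floor, $\psi'(v_0)<G_0$, and $f$ exceeds $f(x_0)$ at the point of the first search ray where $v=v_0/2$. This set is open. It contains $(x_0,I)$ whenever $|u_0|^p=v_0>0$ is small, since then $v_0/2>\psi(v_0)$.

By convexity, the iterates on the first ray have $v>v_0/2$. By Section 3.1 and Theorem 4.1, a first visit occurs, and it has $v(z_1)>v_0/2$. Inequalities (3.7) give $\epsilon^2\le2G_0/c_1\le\epsilon_0^2$, so Proposition 5.1 applies. $\square$

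Three special cases deserve mention. Each statement refers to the open set in the theorem.

*Two quadratics.* Take $p=q=2$ and $w=1$. Near the origin, $f=\max\{u^2-v,\ v^2\}$. The error after $k$ iterations is at least a constant times $k^{-2}$.

*Nearly sharp growth.* Near the origin, $f(x)$ is at least a constant times $\|x\|^{pq}$. Rational $p,q>1$ close to one thus give sublinear convergence on convex semi-algebraic functions whose growth exponent is arbitrarily close to one. In particular, quadratic growth does not ensure a linear rate.

*A nondegenerate penalty function.* Take $p=2$ and $q=1$, so that

$$wf=v+\max\{0,\ wu^2-(w+1)v\}.$$

This function is partly smooth relative to a parabola and grows quadratically. Zero lies in the relative interior of its subdifferential at the minimizer. For large $w$, no choice of Armijo–Wolfe steps gives a rate better than $1-C/w$.

## 6. Random Initialization.

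We now take $p=4$ and $w=1$, with $q\ge5$ odd and $q>2/c_2$. Then (3.1) becomes

$$f(u,v)=\max\{u^4-v,\ v^q\}.$$

We use the bisection line search, and allow constants to depend on $q$ as well. Two possibilities must be excluded: that there are only finitely many visits, and that no late visit is shallow.

For the first we pull null sets back through the iteration, a familiar technique for gradient methods (see, for example, [BP20]).

LEMMA 6.1. *For almost every $(x_0,H_0)$, the method generates a BFGS sequence with infinitely many visits, and no trial point lies on the kink.*

**Proof** Fix $t>0$, and let $P,Q$ be any two of the polynomials $u^4-v$ and $v^q$, possibly equal. Consider the map $\Phi:(x,B)\mapsto(x_+,B_+)$ defined by the step size $t$ and by

$$g=\nabla P(x),\qquad y=\nabla Q(x+s)-\nabla P(x),$$

on the open set where $g\ne0$ and $\omega>0$. We show that preimages of null sets under $\Phi$ are null.

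Let $s^\perp$ denote the rotation of $s$ through a right angle. The formula

$$B=t\,gg^T/\delta+c\,s^\perp(s^\perp)^T,\qquad \delta=-g^Ts>0,\quad c>0,$$

makes $(x,s,c)$ a smooth system of coordinates. With $A=\nabla^2P(x)$, we have

$$\det(B_+-A)=\det(yy^T/\omega-A)+c\,(y^Ts-s^TAs).$$

The coefficient of $c$ is a nonzero polynomial in $(x,s)$. Indeed, if $P\ne Q$ it has a nonzero term linear in $s$, and if $P=Q$ it is nonzero because $\deg P>2$. Thus $B_+-A$ is invertible almost everywhere.

At such a point, consider a variation that leaves $x_+$ and $B_+$ fixed to first order. Differentiating the secant equation

$$B_+s=\nabla Q(x_+)-\nabla P(x_+-s)$$

gives $(B_+-A)\,ds=0$. Hence $ds=0$, and then $dx=0$ and $dc=0$. So $\Phi$ is a local diffeomorphism off a null set, and the claim follows.

The line search tries only dyadic rational steps. Let $Z$ be the set of states $(x,B)$ for which $x$ is on the kink, or some dyadic trial point is on the kink, or $e_u^TBx=0$. This set is null, as the coordinates above show. Each iteration applies one of countably many maps $\Phi$, so almost every run avoids $Z$ forever.

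Such a run is infinite and, by Theorem 4.1, converges to the origin. If it had only finitely many visits, its tail would lie on the floor, along a line through the origin. Equation (3.2) would then give $e_u^TB_kx_k=0$, which is excluded. $\square$

LEMMA 6.2. *In a run as in Lemma 6.1, at least one of any two sufficiently late consecutive visits is shallow.*

**Proof** Consider a late visit that is not shallow, so that $u(z_1)^4<\Delta/\epsilon_0^2$. For $p=4$, the left side of (3.4) is $s_u^2(6u^2+4us_u+s_u^2)$. Every step from the wall therefore satisfies

$$2u^2s_u^2\le\delta,\qquad s_u^4\le3\delta .$$

We claim that all wall iterates of this visit have $u^4\lesssim\Delta$. If some of them have $u^4\ge\Delta/\epsilon_0^2$, the first such iterate has $u^4\lesssim\Delta$ by the bound on $s_u$. Lemma 3.6, applied from that iterate, keeps the later values of $|u|$ within a factor two, proving the claim.

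By (3.3), the last step of the visit thus has $|s_v|\lesssim\sqrt{\Delta\delta_m}$. Since $v(z_m)<u(z_m)^4$, we obtain from (3.7)

$$v^+\lesssim\Delta\lesssim(v^-)^q .$$

Next we bound the unit step at $x^+$. For the last step of the visit, $r$ is parallel to $s^\perp$ and $\tau=\pm n^\perp$, so $(r^Ty^\perp)^2=T_m\omega_m^2/\delta_m^2$. The inverse of the matrix (2.2) is therefore

$$H^+=\frac{ss^T}{\omega_m}+\frac{\delta_m^2}{\omega_m^2}\cdot\frac{y^\perp(y^\perp)^T}{T_m},$$

as one checks on the vectors $y$ and $r$. In particular $H^+_{vv}\lesssim\Delta+\sigma^2/T_m$, where $\sigma=4u(z_m)^3$.

If $m\ge2$, then (3.5) gives $T_m\ge h\ge3u(z_m)^2$, because $h$ is a divided difference of $4u^3$. If $m=1$, the update at step $0$ gives $T_1\ge G^2\sigma^2/\omega_0$, and $\omega_0\le1$ for late visits. In both cases $H^+_{vv}\lesssim G^{-2}$. The unit step from $x^+$ thus reduces $v$ by the fraction

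$$q(v^+)^{q-2}H^+_{vv}\lesssim(v^-)^{q(q-2)-2(q-1)}=(v^-)^{q^2-4q+2}.$$

The exponent is positive, so this fraction is less than $\frac14$ for late visits.

After a step from floor to floor, the secant equation gives $H_{vv}\le1/\psi''(v)$, since $\psi''$ is increasing. The next unit step then reduces $v$ by a fraction at most $1/(q-1)\le\frac14$.

Finally, suppose a step $t>1$ is accepted from a floor iterate $x$, and let $t'$ be as in (2.3). The directional derivative at $t'$ is at most $-c_2\gamma$. Convexity and $f\ge0$ give $c_2t'\gamma\le f(x)$. Hence $\delta\le2f(x)/c_2$, and the step reduces $v$ by the fraction $\delta/(qf(x))\le2/(qc_2)<1$.

Consequently the next visit has $v(z_1)\ge\theta v^-$, where $\theta=\min\{\frac34,\,1-2/(qc_2)\}>0$. By (3.7), that visit satisfies $\epsilon^2\le G/(c_1\theta)$. Since $G\to0$ along the run, it is shallow. $\square$

THEOREM 6.3 (almost sure sublinear convergence). *Let $0<c_1<c_2<1$, and let $q\ge5$ be an odd integer with $q>2/c_2$. Apply BFGS with the bisection line search to*

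$$f(u,v)=\max\{u^4-v,\ v^q\},$$

*drawing $(x_0,H_0)$, with $H_0$ positive definite, from any absolutely continuous distribution. With probability one, $f$ is differentiable at every trial point, the method generates an infinite sequence converging to the unique minimizer $0$, and*

$$\liminf_{k\to\infty}\,k^{q/(q-1)}f(x_k)>0,\qquad\liminf_{k\to\infty}\,k^{1/(4q-4)}\|x_k\|>0 .$$

*In particular, R-linear convergence of the function values has probability zero, whether it is measured in iterations or in line search trials.*

**Proof** By Lemma 6.1 and Theorem 4.1, almost every run avoids the kink, converges to the origin and has infinitely many visits. Along these visits $G\to0$. Lemma 6.2 supplies a shallow visit with $G\le G_0$, and Proposition 5.1 gives both bounds. Computing $x_k$ takes at least $k$ trials, so R-linear convergence in trials would imply R-linear convergence in iterations. $\square$

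## 7. A Conjecture.

Our results bound the error from below only, and they use $c_1>0$, as does the conjecture of [LO08]. The experiments in that paper take $c_1=0$, a case we have not analyzed.

The quantity that governs our bounds is $G$, essentially the ratio of the slope of the floor to the slope of the wall. When it tends to zero at the minimizer, a trapped run is sublinear. When it equals a small constant $1/w$, it limits the linear rate. This suggests that the condition measure sought in [LO08] must reflect the position of zero within the subdifferential, together with the curvature of the kink.

We expect the exponent in Theorem 6.3 to be exact. Proving this seems to require control over how often the iterates land extremely close to the kink.

CONJECTURE 7.1. *In the setting of Theorem 6.3, with probability one,*

$$\lim_{k\to\infty}\frac{\log f(x_k)}{\log k}=-\frac q{q-1}.$$
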